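# Sharp Memorization Capacity of Multi-Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples can one softmax attention layer fit exactly, whatever their labels? Mahdavi, Liao and Thrampoulidis showed that $H$ heads of dimension $d_h$ fit $H(\min(n,d_h)-1)+1$ examples with $n$ tokens in $\mathbb R^d$, under two linear independence assumptions. We replace this bound by a formula for each individual dataset. For labels in $\mathbb R^p$, the least number of heads equals an explicit density $\lambda$ of the inputs, up to a constant factor and an additive $O(p\log d)$. The contexts may be arbitrary, and the queries need only Kruskal rank of order $\log d$. For nondegenerate contexts in a wide range of high-dimensional regimes, the factor is $1+o(1)$. This yields the exact leading term of the capacity. For scalar labels and full-rank heads, the capacity is $(1-o(1))Hn^2$ under the original assumptions. It is $(1-o(1))Hd^2$ for generic sequences of any length $n\ge2$, even when every position carries a label.

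## 1 Introduction

An attention head has key and query weights, which decide where it looks, and value weights, which decide what it reports. Memorization capacity measures how many of these weights can be used to store arbitrary labels.

Mahdavi et al. (2024) studied this question for one multi-head attention (MHA) layer. They assume:

> **(LI)** The queries have Kruskal rank at least $n$, and each context consists of $n<d$ linearly independent tokens.

Their main theorem says that $H(\min(n,d_h)-1)+1$ such examples can be memorized. Its proof fixes the attention patterns and solves a linear system for the values. They leave open general upper bounds, sequence-to-sequence labels, and whether stronger assumptions can replace $n$ by $d$.

We compare the number of label coordinates in each subset of the data with the number of degrees of freedom that one head has on that subset. The worst ratio $\lambda$ is a lower bound on the number of heads. We show that it is nearly attained.

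- **A formula for each dataset.** If the queries have Kruskal rank at least $c\log d$, the least number of heads lies between $\lambda$ and $7\lambda+O(p\log d)$. Contexts may be long, linearly dependent or shared. An additional geometric condition brings the factor close to one (Theorem 1).
- **The leading constant under (LI).** With $r=\min(d_h,n-1)$, the capacity is asymptotic to $H[\,n-1+r(2n-1-r)/p\,]$ when $n$, $p+r$ and $H/\min(p,r)$ grow (Theorem 2).
- **One real number per effective parameter.** On generic inputs of any length $n\ge2$, the capacity is asymptotic to $H[\,d+d_h(2d-d_h)/p\,]$ in the analogous regime. This includes self-attention with a label at every position (Theorem 3).
- **Two proof ingredients.** The first is a rank bound for matrices of exponential sums with $k$-wise independent frequencies. The second is a group of heads whose output vanishes while almost all of its parameters remain effective.

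## 2 Related Work

**Memorization in Transformers.** The closest work is Mahdavi et al. (2024), whose model we use. Dana et al. (2025) store $Hd_h+d$ token associations in an attention-only layer at any context length. They choose the embeddings, whereas our input vectors are given. Kim et al. (2023), Kajitsuka and Sato (2025), Madden et al. (2024) and Alcalde et al. (2025) study Transformers with feed-forward layers. We know of no earlier result giving the leading constant for an attention layer, or matching bounds for individual datasets.

**Memorization in fully connected networks.** Madden and Thrampoulidis (2024) determine the capacity of smooth two-layer networks on generic data up to a factor of about two. Following Bubeck et al. (2020) and Zhang et al. (2021), they pass from a full-rank Jacobian to arbitrary labels by subtracting a copy of the network. Step 2 of our proof refines this idea to avoid the factor two.

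**Rank bounds.** Our rank lemma uses Rado's (1942) theorem and the classical exchange graph of weighted matroid intersection (Schrijver, 2003, Chapter 41). Controlling a determinant by giving all short cycles nonzero weight is an idea from the isolation arguments of Fenner et al. (2016) and Gurjar and Thierauf (2017). We remove the remaining cycles by ball growing (Awerbuch, 1985). Bounding Jacobian ranks through dominant exponential terms is in the spirit of Draisma (2008).

## 3 Problem Setup

**Notation.** We write $[T]=\{1,\dots,T\}$, and $\mathbf 1_j$ is the $j$-th standard basis vector. The letter $c$ and the constants in $O(\cdot)$ are absolute. For a subspace $L$, let $\operatorname{Sym}(L)=\operatorname{span}\{gg^\top:g\in L\}$.

Example $t\in[T]$ has a query $q_t\in\mathbb R^d$, a context matrix $E_t$ whose rows are tokens $e_{t,i}\in\mathbb R^d$, and a label in $\mathbb R^p$. Throughout, $d\ge2$, $1\le d_h\le d$, and each context has at least two distinct tokens. The layer outputs

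$$
f_t=\sum_{h=1}^H V_h^\top G_t(K_hQ_h^\top q_t),\qquad G_t(u)=E_t^\top\operatorname{Softmax}(E_tu),\tag{1}
$$

where $K_h,Q_h\in\mathbb R^{d\times d_h}$ and $V_h\in\mathbb R^{d\times p}$. This is the model of Mahdavi et al. with the value, output and read-out matrices multiplied together. In their setting $p=d_{\rm out}\le\min(d_v,d)$, the products $V_h$ are arbitrary. We analyze (1) for every $p\ge1$.

We say that $H$ heads *memorize* the inputs if every array of labels in $\mathbb R^{T\times p}$ is attained exactly by some weights. Let $H^*$ be the least such $H$.

Let $\bar e_t$ be the mean token of context $t$, and let $L_t$ be the span of its token differences. The Jacobian of $G_t$ is the symmetric matrix

$$
C_t(u)=\sum_{i<j}s_is_j(e_{t,i}-e_{t,j})(e_{t,i}-e_{t,j})^\top,\qquad s=\operatorname{Softmax}(E_tu).\tag{2}
$$

Put $\mathcal C_t=\operatorname{span}\{C_t(u):u\in\mathbb R^d\}\subseteq\operatorname{Sym}(L_t)$.

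## 4 Main Results

**Definition 1 (Density).** For $S\subseteq[T]$, let $\alpha(S)$ be the maximal Jacobian rank of the centered logit map

$$
(K,Q)\mapsto\big((e_{t,i}-\bar e_t)^\top KQ^\top q_t\big)_{t\in S,\,i}.
$$

Let $\beta(S)=\dim\sum_{t\in S}L_t$ and $\mu(S)=\dim\operatorname{span}\{\bar e_t:t\in S\}$. The *density* of the inputs is

$$
\lambda=\max_{\emptyset\ne S\subseteq[T]}\frac{p\,(|S|-\mu(S))}{\alpha(S)+p\,\beta(S)}.
$$

The numerator counts the label coordinates on $S$ that uniform attention cannot fit. The denominator counts the degrees of freedom of one further head on $S$.

**Assumption 1.** Any $k$ or fewer of the queries are linearly independent, where $k\ge2$.

**Assumption 2.** The convex hull of each context is a simplicial polytope (every facet is a simplex) of dimension at least $a\ge3$.

For $n\ge4$, (LI) implies both assumptions, with $k=n$ and $a=n-1$.

**Theorem 1.** *There is an absolute constant $c$ such that the following hold under Assumption 1.*

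*(i) If $k\ge c\log d$, then for arbitrary contexts*

$$\lambda\le H^*\le 7\lambda+c\,p\log d.$$

*(ii) Let $0<\varepsilon\le1$ and $k\ge c\,\varepsilon^{-1}\log d$, and let Assumption 2 hold with $a\ge c\,\varepsilon^{-2}$. With $r=\min(d_h,a,k)$,*

$$
\lambda\le H^*\le(1+\varepsilon)(1+\eta)\lambda+\frac{c\,p\log d}{\varepsilon},\qquad \eta=\min\Big\{\frac1p,\ \frac{d}{r(a+k-r)}\Big\}.
$$

The same method gives the leading term of the capacity for two classes of inputs. The relative error is

$$
\xi(\nu,r)=\frac1{\sqrt\nu}+\min\Big\{\sqrt{\frac pH}+\frac1{p+r},\ \ \frac1{\sqrt H}+\frac rp\Big\}.
$$

It tends to zero whenever $\nu$, $p+r$ and $H/\min(p,r)$ tend to infinity. To see this, use the first entry of the minimum if $p\le\sqrt{Hr}$ and the second otherwise.

**Theorem 2 (Capacity under (LI)).** *Let $2\le n<d$, $r=\min(d_h,n-1)$ and $D=r(2n-1-r)+p(n-1)$. Let $T_{\rm LI}$ be the largest $T$ such that $H$ heads memorize every set of at most $T$ inputs satisfying (LI). Then*

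$$
\big(1-c\,\xi(n,r)\big)\frac{HD}p\le T_{\rm LI}\le\frac{HD}p+1 .
$$

We call inputs *generic* in either of two situations. In cross-attention, each example has its own context and query. In self-attention, the examples are $T$ fixed distinct positions in a collection of sequences; the query is the token at that position and the context is its sequence. In both cases all lengths are at least two, and the underlying vectors have a joint density.

**Theorem 3 (Generic capacity).** *Let $D=d_h(2d-d_h)+pd$. If $T\le(1-c\,\xi(d,d_h))HD/p$, then $H$ heads almost surely memorize $T$ generic inputs. If $T>HD/p$, they memorize no set of $T$ inputs.*

Three settings illustrate these results. In each, $n$ (or $d$ in the last column) and $H$ tend to infinity.

| Setting | Mahdavi et al., lower bound | Capacity under (LI) | Generic capacity |
|---|---|---|---|
| $p=1$, $d_h=d$ | $H(n-1)+1$ | $\sim Hn^2$ | $\sim Hd^2$ |
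| $p=d_h=d$, $H\gg d$ | $H(n-1)+1$ | $\sim Hn(1+n/d)$ | $\sim 2Hd$ |
| $p=d$, $d_h=1$ | $1$ | $\sim Hn$ | $\sim Hd$ |

**Remark 1.** For every $p$ and $d_h$, the proof also shows that $(1-cd^{-1/2}-cH^{-1/2})Hd$ generic inputs can be memorized. This answers asymptotically the question of Mahdavi et al. about replacing $n$ by $d$.

### 4.1 Proof of Theorem 1

The inequality $H^*\ge\lambda$ is proved in Section 4.2. For the upper bounds, we first show that a matrix built from the $C_t$ has full row rank. We then find this matrix inside the Jacobian of a limit of attention layers, at a point where the output is zero.

*Step 1. The rank of the feature matrix.* Fix an even $m$ with $2\le m\le d$, and set

$$
N=2mdd_h,\qquad \kappa=\lfloor(k+2)/4\rfloor,\qquad \theta=N^{-1/\kappa}.
$$

Let $\ell$ be the least positive integer with $2N(1-\theta)^\ell<1$. Note that $1-\theta\le(\ln N)/\kappa$.

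Consider a tuple $\Pi=(K,Q,v_1,\dots,v_m)$ with $K,Q\in\mathbb R^{d\times d_h}$ and $v_i\in\mathbb R^d$. Let $w$ be the first column of $Q$. Define linear maps

$$
\iota_t^A(g)=(gq_t^\top Q,\ q_tg^\top K),\qquad \iota_t^V(g)=(w^\top q_t)\,g .
$$

The first is the gradient of $g^\top KQ^\top q_t$ in $(K,Q)$, so $\alpha(S)=\max_{K,Q}\dim\sum_{t\in S}\iota_t^A(L_t)$. For $\bullet\in\{A,V\}$, put

$$
\Psi_t^\bullet(C)=\big(\iota_t^\bullet(Cv_1),\dots,\iota_t^\bullet(Cv_m)\big),\qquad
\sigma_\bullet(S)=\max_\Pi\ \dim\sum_{t\in S}\Psi_t^\bullet(\mathcal C_t).
$$

These dimensions are ranks of matrices polynomial in $\Pi$, so almost every $\Pi$ attains all the maxima at once.

For a scale $\tau>0$, let $\Phi^\bullet(\tau)$ be the matrix with rows $\Psi_t^\bullet(C_t(\tau KQ^\top q_t))$. It has at most $N$ columns. Let $\bar E$ have rows $\bar e_t$. Finally, put $b(0)=0$ and $b(x)=\lceil x/\theta\rceil+\ell$ for $x>0$.

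**Proposition 1.** *Let Assumption 1 hold, and let $x,y\ge0$ satisfy*

$$
|S|-\mu(S)\le x\,\sigma_A(S)+y\,\sigma_V(S)\qquad\text{for all }S\subseteq[T].\tag{3}
$$

*For almost every $\Pi$ and almost all positive scales, the matrix*

$$
\big[\bar E,\ \Phi^A(\tau_1),\dots,\Phi^A(\tau_{b(x)}),\ \Phi^V(\tau'_1),\dots,\Phi^V(\tau'_{b(y)})\big]
$$

*has rank $T$.*

The proof is in Appendix A. If each example could choose its attention pattern freely, Rado's theorem would give the rank gained by adding a block. We show that the actual gain is at least a fraction $\theta$ of this ideal gain, however large $T$ is.

*Step 2. Solving the equations.*

**Proposition 2.** *Let Assumption 1 hold.*

*(a) If (3) holds with $y=(p-1)x$, then $H^*\le1+p(m+1)(x/\theta+\ell+1)$.*

*(b) If (3) holds with $x=0$, then $H^*\le1+(m+1)(y/\theta+\ell+1)$.*

*Proof.* A *bundle* at scale $\tau$ consists of $m+1$ heads. It has free parameters $X_i,Y_i\in\mathbb R^{d\times d_h}$ and $V_i\in\mathbb R^{d\times p}$ for $i\in[m]$. For $\delta\ne0$, its key, query and value matrices are

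$$
\big(\tau K+\delta X_i,\ Q+\delta Y_i/\tau,\ V_i/\delta\big)\quad(i\in[m]),\qquad
\Big(\tau K,\ Q,\ -\sum_iV_i/\delta\Big).
$$

Its output is a sum of difference quotients of $G_t$. It therefore extends smoothly to $\delta=0$, where it equals

$$
\sum_{i=1}^mV_i^\top C_t(\tau KQ^\top q_t)A_iq_t,\qquad A_i=X_iQ^\top+KY_i^\top.\tag{4}
$$

Assign the bundle to an output coordinate $j\in[p]$. Choose the base point with $V_i=v_i\mathbf 1_j^\top$ and $Y_i=0$ for all $i$, and

$$
X_{2i-1}=v_{2i}\mathbf 1_1^\top,\qquad X_{2i}=-v_{2i-1}\mathbf 1_1^\top\qquad(i\le m/2).
$$

Then $A_{2i-1}=v_{2i}w^\top$ and $A_{2i}=-v_{2i-1}w^\top$. Since $C_t$ is symmetric, (4) equals

$$
(w^\top q_t)\sum_{i\le m/2}\big(v_{2i-1}^\top C_tv_{2i}-v_{2i}^\top C_tv_{2i-1}\big)\mathbf 1_j=0 .
$$

Form a layer from several bundles with a common $\delta$, together with one uniform head that outputs $U^\top\bar e_t$ and has base point $U=0$. Write $F(\zeta,\delta)\in\mathbb R^{T\times p}$ for its output, where $\zeta$ collects the free parameters. At the base point, $F(\zeta_0,0)=0$.

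At $(\zeta_0,0)$, each of the following variations changes only output coordinate $j$:

- varying column $j$ of $U$ gives the column space of $\bar E$;
- varying the $(X_i,Y_i)$ of a bundle assigned to $j$ gives the column space of $\Phi^A(\tau)$;
- varying column $j$ of the $V_i$ in any bundle gives the column space of $\Phi^V(\tau)$.

For (a), assign $b(x)$ bundles to each coordinate. Each coordinate receives $b(x)$ blocks $\Phi^A$ from its own bundles and $(p-1)b(x)\ge b(y)$ blocks $\Phi^V$ from the others. For (b), take $b(y)$ bundles with any assignment. In both cases Proposition 1 shows that $\partial_\zeta F(\zeta_0,0)$ is onto, for almost every $\Pi$ and almost all scales.

Hence $(\zeta,\delta)\mapsto(F(\zeta,\delta),\delta)$ is a submersion at $(\zeta_0,0)$, and its image contains a neighborhood of the origin. Fix a small $\delta\ne0$. Every sufficiently small label array is then attained by a layer with finite weights. Scaling all value matrices attains every label array. Counting heads gives the two bounds. ∎

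*Step 3. Counting degrees of freedom.* The following two lemmas are proved in Appendix B.

**Lemma 1.** *The space $\mathcal C_t$ contains $gg^\top$ for every edge vector $g$ of the convex hull of context $t$. If the hull is a simplex, or a simplicial polytope of dimension at least three, then $\mathcal C_t=\operatorname{Sym}(L_t)$.*

**Lemma 2.** *Let Assumption 1 hold.*

*(a) $\sigma_A\ge\alpha\ge\beta$ and $\sigma_V\ge\beta$.*

*(b) If $\mathcal C_t=\operatorname{Sym}(L_t)$ and $\dim L_t\ge a>m$ for all $t$, then $\sigma_A\ge\gamma\alpha$ and $\sigma_V\ge\gamma\beta$, where $\gamma=m(1-m/a)$.*

*(c) If $|S|\le k$, then $\alpha(S)\ge|S|$. If $|S|\ge k$ and all $\dim L_t\ge a$, then $\alpha(S)\ge r(a+k-r)$, where $r=\min(d_h,a,k)$.*

Define $\lambda'$ like $\lambda$, with denominator $\alpha(S)+(p-1)\beta(S)$. Whenever $\sigma_A\ge\gamma\alpha$ and $\sigma_V\ge\gamma\beta$, condition (3) holds with $x=\lambda'/(p\gamma)$ and $y=(p-1)x$. Proposition 2(a) gives

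$$
H^*\le\frac{m+1}{\gamma\theta}\,\lambda'+p(m+1)(\ell+1)+1.\tag{5}
$$

Since $N\le2d^3$, we have $1-\theta=O(k^{-1}\log d)$. Also $\ell=O(\log d)$ once $\theta\ge1/2$.

For (i), take $m=2$ and $\gamma=1$. For large $c$ we have $\theta\ge6/7$. Since $\alpha\ge\beta$, we have $\lambda'\le2\lambda$, and (5) gives the claim.

For (ii), let $m$ be the least even integer with $m\ge8/\varepsilon$. For large $c$, both $m/a$ and $1-\theta$ are at most $\varepsilon/8$. By Lemmas 1 and 2(b), the coefficient of $\lambda'$ in (5) is at most $(1+\varepsilon/8)(1-\varepsilon/8)^{-2}\le1+\varepsilon$.

By Lemma 2(c), sets with $|S|<k$ contribute at most $p$ to the maximum defining $\lambda'$. For all other sets,

$$
\frac{\alpha+p\beta}{\alpha+(p-1)\beta}=1+\frac{\beta}{\alpha+(p-1)\beta}\le1+\eta .
$$

Thus $\lambda'\le(1+\eta)\lambda+p$, and (5) completes the proof. ∎

Theorems 2 and 3 are derived from Proposition 2 in Appendix C.

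### 4.2 Tightness of the bound

**Proposition 3.** *For all inputs, $H^*\ge\lambda$.*

*Proof.* For $t\in S$, write

$$
f_t=\Big(\sum_hV_h\Big)^{\!\top}\bar e_t+\sum_hV_h^\top\big(G_t(K_hQ_h^\top q_t)-\bar e_t\big).
$$

The first term is a linear map of the weights, of rank $p\mu(S)$. The $h$-th summand of the second is a smooth function of two things: the centered logits of head $h$ on $S$, and the projection of $V_h$ onto $\sum_{t\in S}L_t$. The Jacobian of $(f_t)_{t\in S}$ therefore has rank at most $p\mu(S)+H(\alpha(S)+p\beta(S))$ everywhere. If this is less than $p|S|$, the attainable labels have measure zero by Sard's theorem. ∎

### 4.3 Scope of the assumptions

Assumption 2 places no upper limit on the context length. For $d\ge3$, it holds with $a=d$ for any $n>d$ tokens in affine general position.

Assumption 1 can be weakened. Let $\Gamma_t$ be the group of integer combinations of the token differences of context $t$. Propositions 1 and 2 and Lemma 2(a) use only the following consequence of Assumption 1:

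$$
\sum_{t\in J}g_tq_t^\top\ne0\qquad\text{whenever }1\le|J|\le k\text{ and }g_t\in\Gamma_t\setminus\{0\}.\tag{6}
$$

So Theorem 1(i) holds under (6) alone.

Suppose, for instance, that all examples share one nonzero [CLS] query, as in the first layer of a vision Transformer, and that the remaining tokens have a joint density. Then (LI) fails. However, (6) holds almost surely for every $k$, because it excludes only countably many nontrivial linear relations among those tokens.

## 5 Conclusion and Discussion

The number of heads needed to memorize a dataset is governed by its densest subset. In the regimes of Theorems 2 and 3, a layer stores asymptotically one real number per degree of freedom, using its attention weights as well as its values.

The results have three limitations. The sharp constants are asymptotic, and for few heads or small $n$ the explicit bound of Mahdavi et al. can be the better one. When $p$ and $d_h$ are both bounded, we do not determine the leading constant. Finally, the construction gives no bound on the size of the weights.

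## Appendix A. Proof of Proposition 1

We use the deficiency form of Rado's theorem. Let $(\mathcal F_t)_{t\in S}$ be finitely many sets of vectors in a finite-dimensional space. The largest number of linearly independent vectors that can be chosen, with at most one from each set, is

$$
\min_{S'\subseteq S}\Big(|S\setminus S'|+\dim\operatorname{span}\bigcup_{t\in S'}\mathcal F_t\Big).
$$

The main ingredient is the next lemma, proved in Section A.1.

**Lemma 3 (Rank of exponential sums).** *Let $S$ be finite. Let $(\mathbb G_t)_{t\in S}$ be subgroups of $(\mathbb R,+)$ such that $\sum_{t\in J}\omega_t\ne0$ whenever $1\le|J|\le k$ and $\omega_t\in\mathbb G_t\setminus\{0\}$. Let $\Omega_t\subseteq\mathbb G_t\cap(0,\infty)$ have finitely many elements below any bound. Let $\Phi(\tau)$ have at most $N$ columns and rows*

$$\sum_{\omega\in\Omega_t}e^{-\omega\tau}\phi_{t,\omega}\qquad(t\in S),$$

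*absolutely convergent for large $\tau$. Let $B$ be any fixed matrix with rows $B_t$, $t\in S$. Put $z_{t,0}=(B_t,0)$ and $z_{t,\omega}=(0,\phi_{t,\omega})$. Let $\operatorname{rank}B+R$ be the largest number of independent vectors $z_{t,\omega}$ with distinct indices $t$. Then for all large $\tau$,*

$$\operatorname{rank}[B,\Phi(\tau)]\ge\operatorname{rank}B+\theta R.$$

*Step 1. Choice of $\Pi$.* Put $u_t=KQ^\top q_t$. For $J$ and $g_t$ as in (6), the expression $\sum_{t\in J}g_t^\top u_t$ is a nonzero polynomial in $(K,Q)$. There are countably many such expressions. So almost every $\Pi$ makes all of them nonzero and attains every $\sigma_\bullet(S)$. Fix such a $\Pi$. The map $g\mapsto g^\top u_t$ is injective on $\Gamma_t$, and its images $\mathbb G_t$ satisfy the hypothesis of Lemma 3.

*Step 2. Expansion of $C_t$.* Fix $t$ and write $e_i=e_{t,i}$. By injectivity, a unique token value $e_*$ maximizes $e_i^\top u_t$. Let $n_*\ge1$ be its multiplicity, and put $\rho(u)=\sum_{i:e_i\ne e_*}\exp(-(e_*-e_i)^\top u)$. By (2),

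$$
C_t(u)=(n_*+\rho(u))^{-2}\sum_{i<j}\exp\!\big(-(2e_*-e_i-e_j)^\top u\big)(e_i-e_j)(e_i-e_j)^\top .
$$

Pairs with $e_i=e_j=e_*$ contribute zero. The open set $\{\rho<1\}$ contains $\tau u_t$ for large $\tau$. On this set, expanding the first factor gives an absolutely convergent series

$$C_t(u)=\sum_g\exp(-g^\top u)\,C_{t,g},$$

where $g$ ranges over nonempty sums of the nonzero vectors $e_*-e_i$, with repetition allowed. The frequencies $g^\top u_t$ are distinct and positive, and finitely many lie below any bound.

The span of the $C_{t,g}$ contains $C_t(u)$ for $u$ in an open set. By analyticity it contains $\mathcal C_t$. Thus $\Phi^\bullet(\tau)$ has the form required by Lemma 3, and its coefficient vectors on a set $S$ of rows span a space of dimension at least $\sigma_\bullet(S)$.

*Step 3. Adding one block.* For the matrix $B$ built so far, let $B_S$ be its restriction to the rows in $S$, and put $\Delta(S)=|S|-\operatorname{rank}B_S$. The vectors $z_{t,\omega}$ with $t\in S'$ span dimension at least $\operatorname{rank}B_{S'}+\sigma_\bullet(S')$. By Rado's theorem, the number $R$ of Lemma 3 for the rows $S$ satisfies

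$$R\ge\Delta(S)-\max_{S'\subseteq S}\big(\Delta(S')-\sigma_\bullet(S')\big).$$

Append $\Phi^\bullet(\tau)$, with $\tau$ large enough for all $S$ simultaneously. Then

$$
\Delta_{\rm new}(S)\le(1-\theta)\Delta(S)+\theta\max_{S'\subseteq S}\big(\Delta(S')-\sigma_\bullet(S')\big).\tag{7}
$$

*Step 4. Induction.* Start from $B=\bar E$. By (3), $\Delta\le x\sigma_A+y\sigma_V$. Both $\sigma_A$ and $\sigma_V$ are nonnegative and monotone. For a block $\Phi^A$, the maximum in (7) is therefore at most $\max(x-1,0)\,\sigma_A(S)+y\,\sigma_V(S)$. So the bound on $\Delta$ persists with $y$ unchanged and with $x$ replaced by

$$x-\theta\min(x,1).$$

After $\lceil x/\theta\rceil$ such blocks this coefficient is at most $1$. After $\ell$ more it is at most $(1-\theta)^\ell$. Blocks $\Phi^V$ act on $y$ in the same way, and a zero coefficient needs no blocks. Since $\sigma_\bullet\le N$, we end with $\Delta([T])\le2N(1-\theta)^\ell<1$, so the rank is $T$.

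The minors are analytic in the scales. Hence the rank is $T$ for almost all scales. ∎

### A.1 Proof of Lemma 3

Assume $R\ge1$, since otherwise there is nothing to prove. Call the columns of $B$ *old* and those of $\Phi$ *new*.

*Step 1. Reduction to a square matrix.* Keep finitely many labels $\omega$ for each $t$, including $0$ and those of a largest independent family. Form the matrix with rows $\sum_\omega x_{t,\omega}z_{t,\omega}$, where the $x_{t,\omega}$ are indeterminates. By multilinearity, one of its minors is nonzero exactly when that minor is nonzero for some choice of one $z_{t,\omega}$ per row. So this matrix has rank $\operatorname{rank}B+R$, and its old columns have rank $\operatorname{rank}B$.

Take a nonsingular submatrix of the old columns of size $\operatorname{rank}B$. Using its Schur complement, extend it to a nonsingular submatrix of size $\operatorname{rank}B+R$. The $R$ added columns are necessarily new, so $R\le N$. From now on, restrict to these rows and columns, and allow all labels again.

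There is now a choice of labels $\omega_t\in\Omega_t\cup\{0\}$ for which $(z_{t,\omega_t})_t$ is a basis. Choose one minimizing $\sum_t\omega_t$. The minimum exists because each $\Omega_t$ is finite below any bound.

Call $t$ *active* if $\omega_t>0$. Exactly $R$ rows are active, and their basis vectors span the vectors supported on the new columns. The other $\operatorname{rank}B$ rows are *inactive*.

Write $z[s]$ for the $s$-th coordinate of $z$ in this basis. Whenever $\omega\ne\omega_t$ and $z_{t,\omega}[s]\ne0$, draw an arc $t\to s$ with label $\omega$ and length $\omega-\omega_t\in\mathbb G_t\setminus\{0\}$. An arc leaving an inactive vertex has a positive label, so it ends at an active vertex. Cycles below are simple and directed, and loops count as cycles.

*Step 2. No cycle has negative length.* This is the standard exchange argument. Suppose $\mathcal O$ is a negative cycle with fewest vertices. Let $J$ be its vertex set and $\omega'_t$ the label of its arc leaving $t$.

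The matrix $(z_{t,\omega'_t}[s])_{t,s\in J}$ is singular, since otherwise using the labels $\omega'_t$ on $J$ would give a lighter basis. Its Leibniz expansion therefore has a second nonzero term, given by another permutation of $J$. The arcs of $\mathcal O$ and of this permutation, with labels $\omega'_t$, form a multigraph on $J$. All its in-degrees and out-degrees equal two, and its total length is twice that of $\mathcal O$.

Some arc of the second permutation is not in $\mathcal O$. Together with a possibly empty part of $\mathcal O$, it forms a cycle that misses a vertex of $J$. Extend this cycle to a decomposition of the multigraph into cycles. Each vertex lies on exactly two of them, so at most one visits all of $J$. Such a cycle has the same length as $\mathcal O$. The others therefore have negative total length, and one of them contradicts the choice of $\mathcal O$.

*Step 3. Short closed walks.* Call an arc *critical* if it lies on a cycle of length zero. Consider walks along critical arcs in either direction, counting a backward arc with the opposite sign.

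Every such closed walk has signed length zero. Indeed, replace each backward arc by the rest of a zero cycle through it. This gives a directed closed walk of the same length, which is nonnegative by Step 2. The same applies to the reversed walk.

For a walk $P$, define $\chi(P)\in\bigoplus_t\mathbb G_t$ by letting its $t$-th coordinate be the signed total length of the arcs of $P$ with tail $t$. If $P$ is closed and has at most $k$ arcs, then $\chi(P)$ has at most $k$ nonzero coordinates, and they sum to zero. The hypothesis on the groups gives

$$\chi(P)=0\qquad\text{for every closed walk of at most }k\text{ critical arcs.}\tag{8}$$

Call two active vertices *adjacent* if a directed path of one or two critical arcs leads from one to the other. On a zero cycle, successive active vertices are adjacent or equal, because no two inactive vertices are consecutive.

We claim that the active vertices of a zero cycle $\mathcal O$ cannot all lie within distance $\kappa-1$ of one active vertex $t_0$. Suppose they do. For each such vertex $s$, choose a walk $P_s$ from $t_0$ to $s$ with at most $2\kappa-2$ critical arcs. For successive active vertices $s,s'$ of $\mathcal O$, follow $P_s$, then $\mathcal O$ from $s$ to $s'$, then $P_{s'}$ backward. This closed walk has at most $4\kappa-2\le k$ arcs.

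Sum (8) over these closed walks. The contributions of the $P_s$ cancel, so $\chi(\mathcal O)=0$. But each vertex of $\mathcal O$ is the tail of exactly one of its arcs, and that arc has nonzero length. This contradiction proves the claim.

*Step 4. Removing the zero cycles.* In the adjacency graph on the remaining active vertices, pick a vertex and let $\mathcal B_j$ be its ball of radius $j$. Some $0\le j\le\kappa-1$ satisfies $|\mathcal B_{j+1}|\le N^{1/\kappa}|\mathcal B_j|$, since otherwise $|\mathcal B_\kappa|>N\ge R$. Keep $\mathcal B_j$, remove all of $\mathcal B_{j+1}$ from the graph, and repeat.

This keeps at least $\theta R$ active vertices, and no two kept balls are adjacent. Let $I$ consist of the kept vertices and all inactive vertices. A zero cycle inside $I$ would have all its active vertices in one kept ball, which Step 3 excludes. So every cycle inside $I$ has positive length.

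*Step 5. A nonzero minor.* Express the rows of the restricted matrix $[B,\Phi(\tau)]$ in the chosen basis, and multiply row $t$ by $e^{\omega_t\tau}$. The result is $\mathrm{Id}+M(\tau)$, where

$$M_{ts}(\tau)=\sum_{\omega\ne\omega_t}e^{-(\omega-\omega_t)\tau}z_{t,\omega}[s].$$

This entry is zero if there is no arc $t\to s$. Otherwise, for large $\tau$, it is bounded by a constant times $e^{-l\tau}$, where $l$ is the least length of such an arc.

The principal minor on $I$ equals $1$ plus a signed sum of products of these entries over nonempty families of disjoint cycles in $I$. Each product tends to zero by Step 4. So the minor tends to $1$, and for large $\tau$ the rank is at least $|I|\ge\operatorname{rank}B+\theta R$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Choose $u$ so that $e\mapsto e^\top u$ is maximized over the hull exactly on the given edge. As $\tau\to\infty$, the softmax at $\tau u$ tends to the uniform distribution on the tokens of that edge. By (2), $C_t(\tau u)$ tends to a positive multiple of $gg^\top$. The space $\mathcal C_t$ is closed, so it contains $gg^\top$.

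For the second claim, it suffices to show that a quadratic form on $L_t$ vanishing on all edge vectors is zero. For a simplex with vertices $e_i$, this follows by polarization from its vanishing on $e_i-e_1$, $e_j-e_1$ and $e_i-e_j$.

For a simplicial polytope, the form therefore vanishes on the hyperplane of $L_t$ parallel to each facet. The facet normals span $L_t$, so there are at least three distinct such hyperplanes. A nonzero quadratic form has at most two linear factors, so the form is zero. ∎

*Proof of Lemma 2.* Fix $S$. Choose $K,Q$ attaining $\alpha(S)$, with $w^\top q_t\ne0$ for all $t$. The space $\mathcal X=\sum_{t\in S}\iota_t^\bullet(L_t)$ has dimension $\alpha(S)$ for $\bullet=A$ and $\beta(S)$ for $\bullet=V$.

(a) The vector $\iota_t^V(g)$ is the first column of the first component of $\iota_t^A(g)$, so $\alpha\ge\beta$. Choose $v_1$ orthogonal to no edge of any context. Edge vectors span $L_t$, so Lemma 1 gives $\mathcal C_tv_1=L_t$. Projecting $\Psi_t^\bullet$ onto its first component yields $\sigma_\bullet(S)\ge\dim\mathcal X$.

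(b) Choose $v_1,\dots,v_a$ that define independent linear functionals on every $L_t$. Choose $g_{t,i}\in L_t$ with $v_j^\top g_{t,i}=1$ for $j=i$ and $0$ otherwise. Then $\mathcal X=\mathcal X_0+\dots+\mathcal X_a$, where

$$
\mathcal X_0=\sum_{t\in S}\iota_t^\bullet\big(L_t\cap\{v_1,\dots,v_a\}^\perp\big),\qquad
\mathcal X_i=\operatorname{span}\{\iota_t^\bullet(g_{t,i}):t\in S\}.
$$

Choose a basis of $\mathcal X$ from these subspaces, assigning each basis vector to one of them. The $m$ indices in $[a]$ that contribute fewest vectors contribute at most $(m/a)\dim\mathcal X$ in total. Relabel them $1,\dots,m$.

Put $L'_t=L_t\cap\{v_1,\dots,v_m\}^\perp$ and $\mathcal X'=\sum_{t\in S}\iota_t^\bullet(L'_t)$. This space contains $\mathcal X_0$ and every $\mathcal X_i$ with $i>m$. Hence $\dim\mathcal X'\ge(1-m/a)\dim\mathcal X$.

For $g\in L'_t$ and $i\le m$, the matrix $C=gg_{t,i}^\top+g_{t,i}g^\top$ lies in $\mathcal C_t$. It satisfies $Cv_i=g$, and $Cv_j=0$ for the other $j\le m$. So $\sum_{t\in S}\Psi_t^\bullet(\mathcal C_t)$ contains $(\mathcal X')^m$, which has dimension at least $\gamma\dim\mathcal X$.

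(c) If $|S|\le k$, the vectors $y_t=Q^\top q_t$ can be prescribed independently. Let $P_t$ be the orthogonal projection onto $L_t$. Then $\alpha(S)$ is the maximal Jacobian rank of $(K,(y_t))\mapsto(P_tKy_t)_{t\in S}$. Taking all $P_tK\ne0$ and varying the $y_t$ gives $\alpha(S)\ge|S|$.

For the second claim, monotonicity lets us take $S=[k]$ and $d_h=r$. Choose $K$ with every $P_tK$ injective, and set $y_t=\mathbf 1_t$ for $t\le r$. Varying $K$ gives rank at least $ra$ on the first $r$ components. For each $t>r$, varying $y_t$ gives rank $r$ on component $t$ alone. The Jacobian is block triangular, so its rank is at least $ra+(k-r)r$. ∎

## Appendix C. Proofs of Theorems 2 and 3

Both lower bounds follow from one computation.

**Lemma 4.** *Consider inputs in $\mathbb R^\nu$ that satisfy Assumption 1 with $k=\nu$, and heads of dimension $r\le\nu$. Let $D_A,D_V>0$ satisfy $rD_V\le D_A\le2rD_V$, and put $D=D_A+pD_V$. Suppose that for every even $m$ with $2\le m\le\sqrt\nu$, every $S$, and $\bullet\in\{A,V\}$,*

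$$
\sigma_\bullet(S)\ge\min\{|S|/3,\ \gamma D_\bullet\},\qquad\gamma=m\Big(1-\frac m{\nu-1}\Big).\tag{9}
$$

*Then $H$ heads memorize the inputs if $T\le(1-c\,\xi(\nu,r))HD/p$. They also do so if $T\le(1-c\nu^{-1/2}-cH^{-1/2})HD_V$.*

*Proof.* By enlarging $c$, we may assume that the relevant error term is small. In particular, $\nu$ is large. Then $N\le2\nu^{5/2}$ and $1-\theta=O(\nu^{-1}\log\nu)$. It follows that $\ell\le3$ and $(m+1)/(\gamma\theta)=1+O(1/m)$.

Put $D'=D-D_V$. By (9), condition (3) holds with $x=3+T/(\gamma D')$ and $y=(p-1)x$. It also holds with $x=0$ and $y=3+T/(\gamma D_V)$. Proposition 2 gives

$$
H^*\le\big(1+O(1/m)\big)\frac{pT}{D'}+O(pm),\qquad
H^*\le\big(1+O(1/m)\big)\frac{T}{D_V}+O(m).
$$

In the first bound, take the largest even $m\le\min(\sqrt\nu,\sqrt{H/p})$. In the second, take the largest even $m\le\min(\sqrt\nu,\sqrt H)$. In each case $m\ge2$ when the corresponding error term is small. So $H^*\le H$ under either condition

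$$
T\le\Big(1-O\big(\nu^{-1/2}+\sqrt{p/H}\big)\Big)\frac{HD'}p,\qquad
T\le\Big(1-O\big(\nu^{-1/2}+H^{-1/2}\big)\Big)HD_V.
$$

Finally, $D'\ge(1-\frac1{p+r})D$ and $pD_V\ge(1-\frac{2r}p)D$. ∎

*Proof of Theorem 2.* For the lower bound we may assume that $n$ is large. A generic linear map $P:\mathbb R^d\to\mathbb R^n$ preserves the independence of each context and of any $n$ or fewer queries. Weights $(K,Q,V)$ for the projected inputs lift to weights $(P^\top K,P^\top Q,P^\top V)$ for the original inputs. So we may work in $\mathbb R^n$, with heads of dimension $r$.

Each context is now the vertex set of an $(n-1)$-simplex. Lemmas 1 and 2 give (9) with $\nu=n$, $D_A=r(2n-1-r)$ and $D_V=n-1$. Lemma 4 gives the lower bound. Rounding $T$ down is absorbed by $c$, since $HD/p\ge n-1$.

For the upper bound, give all examples one common context of rank $n$, and take $q_t=(1,t,\dots,t^{n-1},0,\dots,0)$. These inputs satisfy (LI), with $\mu([T])=1$ and $\beta([T])=n-1$. The centered logits are linear in an $(n-1)\times n$ compression of $KQ^\top$, which has rank at most $r$. Such matrices form a variety of dimension $r(2n-1-r)$, and this bounds $\alpha([T])$. By Proposition 3, memorization requires $p(T-1)\le HD$. ∎

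*Proof of Theorem 3 and Remark 1.* The output of a head is a smooth function of $V_h$ and of $K_hQ_h^\top$, which lies in a variety of dimension $d_h(2d-d_h)$. The Jacobian of the layer thus has rank at most $HD$, and Sard's theorem gives the upper bound.

For the lower bound, assume that $d$ is large. Almost surely, Assumption 1 holds with $k=d$, and each hull is a simplex or a simplicial $d$-polytope. By Lemma 1, $\mathcal C_t=\operatorname{Sym}(L_t)$. We verify (9) with $\nu=d$, $D_A=d_h(2d-d_h)$ and $D_V=d$.

Fix $m$. Let $\psi^\bullet(g,q)$ be the value of $\Psi^\bullet(gg^\top)$ for an example with query $q$. It is polynomial in $(g,q)$. Apply Lemma 2(b,c) to $d$ auxiliary examples whose queries form a basis and whose contexts are $d$-simplices. This gives a tuple $\Pi$, independent of the data, for which the values of $\psi^\bullet$ span dimension at least $\gamma D_\bullet$. Consequently, for almost every choice of $s$ pairs $(g,q)$, their values span dimension at least $\min(s,\gamma D_\bullet)$.

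Now fix $S$. In cross-attention, use the pair $(e_{t,2}-e_{t,1},q_t)$ for each $t\in S$.

In self-attention, consider a sequence of length $n\ge2$ with $s$ positions in $S$. We can form $\min(s,\lfloor n/2\rfloor)\ge s/3$ disjoint pairs of positions $(i,j)$ with $i$ in $S$. For each, use $(g,q)=(e_j-e_i,e_i)$.

In both cases we obtain at least $|S|/3$ pairs with a joint density. Each comes from an example $t\in S$ with $q=q_t$ and $gg^\top\in\mathcal C_t$. So (9) holds almost surely, simultaneously for the finitely many $S$ and $m$. Lemma 4, with $r=d_h$, gives both Theorem 3 and Remark 1. ∎
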